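# Efficiency of Spiking Samplers: Speed Limit and Comparison with Birth–Death Chains

Claude

*Autonomous unpublished manuscript*

**Abstract.** Neural sampling and its extension to count distributions represent a discrete target by the numbers of recent spikes in a network. The fixed duration of a spike is thought to act as momentum, and in simulations these samplers have consistently beaten the birth–death chain with the same firing rates. In this paper, we determine how the two compare for targets with finite support. We first prove that no distribution of spike durations reduces the asymptotic variance by more than a factor of two. We then show that fixed durations can increase it by an arbitrarily large factor, already with two neurons. The worst case is of exact order $1+\kappa$, where $\kappa$ is the largest spectral radius of the discrete Jacobian of the firing rates. As a consequence, neural sampling and Gibbs sampling are equally efficient on Boltzmann machines of bounded width, up to constants that do not depend on the number of neurons. Lastly, we show that durations made of two exponential phases beat the birth–death chain on every target.

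## 1 Introduction

In this paper, we determine how much can be gained or lost by sampling a discrete distribution with *spikes*. In a spiking sampler, each unit fires at a rate that depends on the numbers of active spikes, and each spike stays active for one unit of time. With suitable rates, the vector of counts has a prescribed stationary distribution. Buesing, Bill, Nessler, and Maass [3] introduced this mechanism for binary variables, as a model of probabilistic inference by neurons. Stewart and Sahani [13] extended it to a general-purpose sampler for count distributions.

If the fixed duration is replaced with an exponential one, we obtain a reversible birth–death chain with the same target and the same number of events per unit of time. Stewart and Sahani argue that the fixed duration supplies a momentum that suppresses random-walk behavior, and they report that the spiking sampler outperforms this chain on all of their 63 test targets. Three questions remain open. How large can the gain be? Is there always a gain? How does convergence scale with the size of the network? To our knowledge, the only quantitative guarantees so far are Doeblin bounds ([11] and [13, Proposition 1]), whose rate is exponentially small in the number of neurons.

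We answer the three questions for targets with finite support. Write $\sigma^2_{\rm sp}(f)$ and $\sigma^2_{\rm bd}(f)$ for the asymptotic variances of an observable $f$ under the two samplers. Our two main results (Theorems 5 and 11) state that

$$\tfrac12\,\sigma^2_{\rm bd}(f)\;\le\;\sigma^2_{\rm sp}(f)\;\le\;(100+28\kappa)\,\sigma^2_{\rm bd}(f),$$

where $\kappa$ measures how strongly the firing rates react to one additional spike. The lower bound holds for every distribution of durations with finite variance. With fixed durations, it is attained on every target. Spikes therefore never provide the quadratic speed-up that momentum achieves in lifted Markov chains [9]. The upper bound is sharp up to a universal constant, since the ratio equals $(\kappa+4)/6$ in a network of two neurons. In particular, the advantage seen in simulations is not universal.

We also give an explicit condition under which spikes do help (Theorem 9), and a dimension-free comparison of relaxation times (Theorem 12). For Boltzmann machines of bounded width, every spectral gap estimate for the Gibbs sampler then carries over to neural sampling. Lastly, a small change of the duration law yields a sampler that is strictly better than the birth–death chain on every target and every non-constant observable (Theorem 15).

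The proofs rest on two properties from the theory of product-form queues. The first is partial balance [12], which gives the lower bound. The second is that a balanced change of the arrival rates multiplies the stationary measure by the corresponding balance function, as shown by Comte and Moyal [7, Section 3.3] for quasi-reversible systems with a countable state space. Keeping one spike active is a change of this kind, and this lets us control gradients with no loss in the dimension.

### 1.1 Overview

Section 2 defines the samplers and derives the identities used throughout. Section 3 proves the speed limit, and Section 4 proves the upper bounds. In Section 5, we solve the two-neuron network exactly and treat general Boltzmann machines. Section 6 studies two-phase durations, and Section 7 lists the remaining questions. Two routine proofs are deferred to the appendices.

### 1.2 Notation

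We let $\mathbb N=\{0,1,\dots\}$ and write $e_1,\dots,e_d$ for the canonical basis of $\mathbb R^d$. A set $\mathcal X\subseteq\mathbb N^d$ is *downward closed* if it contains every $y\in\mathbb N^d$ that is coordinatewise below one of its elements. For a probability measure $G$ on $(0,\infty)$, we let $\bar G(r)=G((r,\infty))$. All functions are real and measurable, and a function is *centered* if its stationary mean is zero.

## 2 Spiking samplers

We define the samplers in Section 2.1. Section 2.2 describes their stationary distribution, and Section 2.3 introduces our measure of efficiency.

### 2.1 Definition

A *target* is a distribution $\pi$ on $\mathbb N^d$ whose support $\mathcal X$ is finite and downward closed. Its *firing rates* are

$$b_i(x)=\frac{(x_i+1)\,\pi(x+e_i)}{\pi(x)},\qquad x\in\mathcal X. \tag{1}$$

We let $I(x)=\{i: x+e_i\in\mathcal X\}$ be the set of units that can fire in state $x$. The rates satisfy the balance condition

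$$b_i(x)\,b_j(x+e_i)=b_j(x)\,b_i(x+e_j),\qquad i,j\in I(x). \tag{2}$$

**Definition 1.** Let $G$ be a distribution on $(0,\infty)$ with mean one and finite variance. In the *$G$-sampler*, unit $i$ emits spikes at rate $b_i(X_t)$, where $X_t\in\mathcal X$ counts the active spikes of each unit. Each spike stays active for an independent duration with law $G$. The *spiking sampler* is the case where all durations equal one.

The spiking sampler is Algorithm 1 of [13]. For $\mathcal X=\{0,1\}^d$, it is the continuous-time neural sampler of [3]. If $G$ is exponential, then $X$ is the *birth–death chain*, with generator $-A$ given by

$$Ag(x)=\sum_i x_i\,[g(x)-g(x-e_i)]-\sum_i b_i(x)\,[g(x+e_i)-g(x)].$$

The operator $A$ is self-adjoint and non-negative on $L^2(\pi)$. We denote its spectral gap by $\gamma$.

In general, $X$ is not Markov. We take as the state the multiset $\omega$ of pairs $(i,r)$, one for each active spike, where $i$ is its unit and $r>0$ is its remaining duration. For the spiking sampler, $r\le1$. We write $|\omega|\in\mathcal X$ for the vector of counts, and $\omega+\delta_{i,r}$ for the state with one more spike. A function on $\mathcal X$ is also viewed as a function of $\omega$, through $|\omega|$.

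For a bounded function $u$ of the state and $i\in I(|\omega|)$, we define

$$(D_ru)_i(\omega)=u(\omega+\delta_{i,r})-u(\omega),\qquad \nabla u=\int D_ru\;G(dr),\qquad \bar Du=\int_0^\infty D_ru\;\bar G(r)\,dr .$$

For a function $g$ on $\mathcal X$, these three gradients coincide, and we write $Dg$. For the spiking sampler, $\nabla u=D_1u$ and $\bar Du=\int_0^1D_ru\,dr$.

Between two firings, the state follows the flow $\Theta_t$, which subtracts $t$ from the remaining durations and deletes the spikes that have expired. Let $\mathcal D$ be the algebra of bounded functions $u$ for which there is a bounded function $\partial u$ with $u(\Theta_t\omega)-u(\omega)=\int_0^t\partial u(\Theta_s\omega)\,ds$ for all $t$ and $\omega$. In particular, such a function does not jump when a spike expires. The generator is

$$Lu=\partial u+\sum_i b_i\,(\nabla u)_i,\qquad u\in\mathcal D. \tag{3}$$

Let $P_t$ be the semigroup, and let $R_s=\int_0^\infty e^{-st}P_t\,dt$. The process is piecewise deterministic with bounded jump rates, so the following standard facts apply [8].

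- Dynkin's formula holds on $\mathcal D$, and for time-dependent functions with the same regularity along the flow.
- If $h$ is bounded and $s>0$, then $R_sh\in\mathcal D$ and $(s-L)R_sh=h$.
- If $h$ is bounded, then $h_t=P_{1-t}h$ solves $(\partial_t+L)h_t=0$ on $[0,1]$, where the derivative is taken along the flow in time and space.

Derivatives along the flow are defined only almost everywhere on each trajectory. We choose versions for which these equations hold at every point.

### 2.2 Stationary distribution and partial balance

Let $\mu$ be the law under which $|\omega|\sim\pi$ and, given the counts, the remaining durations are independent with density $\bar G$. By (1), for all bounded functions $\Phi_i$,

$$\int\sum_{(i,r)\in\omega}\Phi_i(r,\omega-\delta_{i,r})\,\mu(d\omega)=\sum_i\int\!\!\int_0^\infty\Phi_i(r,\omega)\,\bar G(r)\,dr\;b_i(\omega)\,\mu(d\omega). \tag{4}$$

For scalar functions, $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ refer to $L^2(\mu)$. For vector-valued functions such as gradients, they refer to the space $\mathcal H=\bigoplus_iL^2(b_i\mu)$, so that $\|F\|^2=\sum_i\int b_iF_i^2\,d\mu$.

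Lemma 2 below is an integration by parts along the flow. We call $\psi$ *piecewise affine* if, for each value of the counts, it is an affine function of the remaining durations. We then let $\partial\psi$ be minus the sum of its partial derivatives, and we define $\psi(\omega+\delta_{i,0})$ as a limit.

**Lemma 2.** *If $\psi$ is piecewise affine and $u\in\mathcal D$, then*

$$\int(\psi\,\partial u+u\,\partial\psi)\,d\mu=\sum_i\int\Big[\psi(\omega+\delta_{i,0})\,u(\omega)-\int(\psi u)(\omega+\delta_{i,r})\,G(dr)\Big]\,b_i(\omega)\,\mu(d\omega). \tag{5}$$

*Proof.* The proof is in Appendix A. ∎

The first term on the right-hand side of (5) expresses partial balance. The flow into a state $\omega$ due to expiries at unit $i$ is $b_i(\omega)\mu(d\omega)$, which is also the flow out of $\omega$ due to firings at that unit.

**Lemma 3.** *For each function $g$ on $\mathcal X$ and each $u\in\mathcal D$,*

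$$\langle g,-Lu\rangle=\langle Dg,\nabla u\rangle, \tag{6}$$

$$\langle u,-Lu\rangle=\tfrac12\int\|D_ru\|^2\,G(dr)\;\ge\;\tfrac12\|\nabla u\|^2, \tag{7}$$

$$\langle Ag,u\rangle=\langle Dg,\bar Du\rangle. \tag{8}$$

*Identity (8) holds for every bounded $u$. In particular, $\langle Ag,g\rangle=\|Dg\|^2$.*

*Proof.* With $\psi=g$, identity (5) gives $\int g\,\partial u\,d\mu=-\sum_i\int g(|\omega|+e_i)(\nabla u)_i\,b_i\,d\mu$. Adding the jump part of (3) yields (6). Next,

$$L(u^2)-2uLu=\sum_ib_i\int(D_ru)_i^2\,G(dr),$$

and $\int L(u^2)\,d\mu=0$ by (6) with $g=1$. Together with Jensen's inequality, this proves (7). For (8), apply (4) with $\Phi_i(r,\omega)=(Dg)_i(\omega)\,u(\omega+\delta_{i,r})$ to the first sum in the definition of $Ag$, and use $\int_0^\infty\bar G=1$. ∎

The invariance of $\mu$ is the classical insensitivity property [4, 16]. We include a short proof.

**Proposition 4.** *The law $\mu$ is stationary. For each centered $f$ on $\mathcal X$, the function $t\mapsto\langle f,P_tf\rangle$ is integrable.*

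*Proof.* The proof is in Appendix B. ∎

### 2.3 Asymptotic variance

For a centered function $f$ on $\mathcal X$ and the stationary $G$-sampler, we define

$$\sigma_G^2(f)=\lim_{T\to\infty}\frac1T\operatorname{Var}\int_0^Tf(X_t)\,dt=2\int_0^\infty\langle f,P_tf\rangle\,dt.$$

A general $f$ is first centered. The mean number of firings per unit of time is $\sum_x\pi(x)\sum_ib_i(x)$ for every $G$. Hence comparisons per unit of time are also comparisons per simulated event.

From any state, the spiking sampler is empty one unit of time later with probability bounded away from zero. Thus $P_tf$ decays geometrically and uniformly, and $u=\int_0^\infty P_tf\,dt$ is bounded. Since $u=R_1(f+u)$, we have $u\in\mathcal D$ and $-Lu=f$. We call $u$ and $g=A^{-1}f$ the *Poisson solutions* of $f$. By Lemma 3,

$$\sigma^2_{\rm sp}(f)=\|\nabla u\|^2=2\langle Dg,\bar Du\rangle,\qquad \sigma^2_{\rm bd}(f)=2\langle f,A^{-1}f\rangle=2\|Dg\|^2. \tag{9}$$

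## 3 A speed limit

Theorem 5 below shows that no $G$-sampler improves on the birth–death chain run at twice its speed, whatever the rate at which correlations are discounted. The closest earlier result that we know is the comparison of deterministic and random sweeps of Gibbs samplers through information bounds [10]. The spiking sampler is a limit of deterministic sweeps [13], so for fixed durations the theorem is a continuum counterpart of that comparison.

**Theorem 5.** *For each target, each $G$, each centered $f$ on $\mathcal X$, and each $s>0$,*

$$\langle f,R_sf\rangle\ge\langle f,(s+2A)^{-1}f\rangle.$$

*In particular, $\sigma_G^2(f)\ge\frac12\sigma^2_{\rm bd}(f)$.*

*Proof.* Let $u=R_sf$ and $g=(s+2A)^{-1}f$. Then

$$\begin{aligned}
\langle f,g\rangle&=s\langle u,g\rangle+\langle\nabla u,Dg\rangle&&\text{by (6)},\\
&\le\big(s\|u\|^2+\tfrac12\|\nabla u\|^2\big)^{1/2}\big(s\|g\|^2+2\|Dg\|^2\big)^{1/2}&&\text{by Cauchy–Schwarz},\\
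&\le\langle f,u\rangle^{1/2}\langle f,g\rangle^{1/2}&&\text{by (7) and (8)}.
\end{aligned}$$

This proves the first claim. The second follows by letting $s\downarrow0$ and using Proposition 4. ∎

The simulations of [13] use the multivariate effective sample size [15]. For a given target and run length, it is proportional to $(\det\Sigma)^{-1/d}$, where $\Sigma$ is the asymptotic covariance matrix of the counts. Applied to linear functions, Theorem 5 gives $\Sigma_G\succeq\frac12\Sigma_{\rm bd}$. Spikes can therefore at most double this criterion.

The uniform target on $\{0,\dots,n\}$ shows that random-walk behavior persists. The test function $g(x)=x$ gives $\gamma\le6/(n+2)$. An eigenfunction $f$ of $A$ with eigenvalue $\gamma$ then satisfies $\sigma^2_G(f)\ge\frac{n+2}6\operatorname{Var}_\pi f$. There are on average $n$ events per unit of time, so one effective sample costs at least $n^2/6$ events. By contrast, the lifted walk of [9] mixes on this target in $O(n)$ steps.

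## 4 The cost of fixed durations

Throughout this section, we consider the spiking sampler. Section 4.1 introduces clamped samplers and the parameter $\kappa$. We prove an explicit bound on the asymptotic variance in Section 4.2 and a multiplicative one in Section 4.3. Section 4.4 deals with the relaxation time.

### 4.1 Clamped samplers

Suppose that one extra spike of unit $i$ is kept active. The other spikes are then emitted at rates $b_j(x+e_i)$, where $x$ does not count the extra spike. By (2),

$$b_j(x+e_i)=b_j(x)\,\frac{b_i(x+e_j)}{b_i(x)},\qquad i,j\in I(x).$$

This is a balanced change of the rates in the sense of [7], with a balance function proportional to $b_i$. Indeed, by (1), the new rates are the firing rates of the target proportional to $b_i\pi$, whose support $\{x:x+e_i\in\mathcal X\}$ is downward closed. We call the spiking sampler for this target the *$i$-clamped sampler*, and we mark its operators with a superscript $(i)$. By Proposition 4, it leaves $b_i\mu$ invariant.

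It follows that $\mathbf P_t=\bigoplus_iP_t^{(i)}$ is a contraction of $\mathcal H$. We define $\mathbf R_1$ and $\mathbf A$ in the same way. The operator $\mathbf A$ is self-adjoint on the subspace $\mathcal H_0\subseteq\mathcal H$ of functions that depend only on the counts, and

$$\langle F,\mathbf AF\rangle=\sum_{x,i,j}\pi(x)\,b_i(x)\,b_j(x+e_i)\,[F_i(x+e_j)-F_i(x)]^2 . \tag{10}$$

**Definition 6.** The *Jacobian* at $x$ is the matrix $H_{ij}(x)=b_j(x+e_i)-b_j(x)$, indexed by $i,j\in I(x)$. We let $\kappa$ be the largest spectral radius of these matrices over $x\in\mathcal X$, and we let $\kappa^+$ be the largest of their eigenvalues.

By (2), the matrix $(b_iH_{ij})$ is symmetric, so the eigenvalues are real. Multiplication by $H(|\omega|)$ is a self-adjoint operator on $\mathcal H$, with $\|HF\|\le\kappa\|F\|$ and $\langle F,HF\rangle\le\kappa^+\|F\|^2$. Moreover, $L^{(i)}u=Lu+(H\nabla u)_i$ on the state space of the $i$-clamped sampler.

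The next lemma is a commutation relation, in the spirit of those known for birth–death chains [5]. The extra spike eventually expires, so the formula has no terminal term.

**Lemma 7.** *Let $s\ge0$, $u\in\mathcal D$, and $h=(s-L)u$. For each $r\in(0,1]$,*

$$D_ru=\int_0^re^{-st}\,\mathbf P_t\big(D_{r-t}h+H\nabla u\big)\,dt. \tag{11}$$

*Proof.* Let $(\omega_t)$ be the $i$-clamped sampler started from $\omega$. The original sampler started from $\omega+\delta_{i,r}$ can be realized as $\omega_t+\delta_{i,r-t}$ for $t<r$, and it then equals $\omega_r$ at time $r$. Dynkin's formula for these two processes gives

$$\begin{aligned}
u(\omega+\delta_{i,r})&=\mathbb E\Big[\int_0^re^{-st}h(\omega_t+\delta_{i,r-t})\,dt+e^{-sr}u(\omega_r)\Big],\\
u(\omega)&=\mathbb E\Big[\int_0^re^{-st}\big(h-(H\nabla u)_i\big)(\omega_t)\,dt+e^{-sr}u(\omega_r)\Big].
\end{aligned}$$

Subtracting the second line from the first proves the lemma. ∎

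### 4.2 An explicit bound

In view of (9), we need to control $\bar Du$ by $\nabla u$. Lemma 8 does so against test functions that vary slowly.

**Lemma 8.** *Let $u\in\mathcal D$ be such that $Lu$ depends only on the counts. For each $F\in\mathcal H_0$,*

$$\langle F,\bar Du\rangle\le\Big(\tfrac14\|F\|^2+\tfrac1{12}\langle F,\mathbf AF\rangle\Big)^{1/2}\|\nabla u\|. \tag{12}$$

*Proof.* With $x=|\omega|$ and $j\in I(x)$, define

$$\psi(\omega)=\sum_{(i,r)\in\omega}(r-\tfrac12)F_i(x-e_i),\qquad \Xi_j(\omega)=\sum_{(i,r)\in\omega}(r-\tfrac12)\big[F_i(x-e_i+e_j)-F_i(x-e_i)\big].$$

Then $\psi(\omega+\delta_{j,r})=\psi(\omega)+(r-\frac12)F_j(x)+\Xi_j(\omega)$. By (4),

$$-\int u\,\partial\psi\,d\mu=\sum_j\int F_j\,\big(u+(\bar Du)_j\big)\,b_j\,d\mu.$$

Combining this with (3) and (5), we obtain

$$\begin{aligned}
\langle\psi,Lu\rangle&=\sum_j\int\Big[F_j\big(u+(\bar Du)_j\big)+\big(\psi-\tfrac12F_j+\Xi_j\big)u\\
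&\qquad\qquad-\big(\psi+\tfrac12F_j+\Xi_j\big)\big(u+(\nabla u)_j\big)+\psi\,(\nabla u)_j\Big]\,b_j\,d\mu\\
&=\langle F,\bar Du\rangle-\langle\tfrac12F+\Xi,\nabla u\rangle.
\end{aligned}$$

Given the counts, the variables $r-\frac12$ are independent, with mean zero and variance $\frac1{12}$. Hence $\langle\psi,Lu\rangle=0$ and $\langle F,\Xi\rangle=0$. By (1) and (10), we also have $\|\Xi\|^2=\frac1{12}\langle F,\mathbf AF\rangle$. The Cauchy–Schwarz inequality concludes the proof. ∎

Theorem 9 below bounds the excess over the speed limit by the second differences of the Poisson solution of the birth–death chain.

**Theorem 9.** *For each centered $f$ on $\mathcal X$, with $g=A^{-1}f$,*

$$\sigma^2_{\rm sp}(f)\;\le\;\tfrac12\sigma^2_{\rm bd}(f)+\tfrac13\langle Dg,\mathbf ADg\rangle\;\le\;\frac{2+\kappa^+}6\,\sigma^2_{\rm bd}(f)+\tfrac13\operatorname{Var}_\pi f .$$

*Proof.* The first inequality follows from (9) and from (12) with $F=Dg$. For the second, expanding $Ag(x+e_i)-Ag(x)$ gives $DAg=(1+\mathbf A-H)Dg$. Taking the inner product with $Dg$ yields the Bochner-type identity of [2],

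$$\operatorname{Var}_\pi f=\|Ag\|^2=\|Dg\|^2+\langle Dg,\mathbf ADg\rangle-\langle Dg,HDg\rangle. \tag{13}$$

Thus $\langle Dg,\mathbf ADg\rangle\le\operatorname{Var}_\pi f+(\kappa^+-1)\|Dg\|^2$, and we conclude by (9). ∎

If $g$ is affine, then $\langle Dg,\mathbf ADg\rangle=0$ by (10). The speed limit is therefore attained on every target, by $f(x)=x_i-b_i(x)$. More generally, the spiking sampler outperforms the birth–death chain on $f$ whenever

$$\kappa^++\frac{2\operatorname{Var}_\pi f}{\sigma^2_{\rm bd}(f)}<4.$$

### 4.3 A multiplicative bound

The term $\operatorname{Var}_\pi f$ in Theorem 9 can be much larger than $\sigma^2_{\rm bd}(f)$ when $f$ fluctuates quickly. To remove it, we first compare the two samplers over a horizon of order one. This comparison does not involve $\kappa$. Below, $R_1^*$ is the adjoint of $R_1$ in $L^2(\mu)$.

**Lemma 10.** *Let $f$ be any function on $\mathcal X$, and let $v=R_1f$. Then $\|D_rv\|\le4\|\nabla v\|$ for each $r\in(0,1]$, and*

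$$\max\big\{\tfrac12\|\nabla v\|^2,\ \|R_1^*f\|^2\big\}\le\langle f,R_1f\rangle\le32\,\langle f,(1+A)^{-1}f\rangle.$$

*Proof.* Let $Y=\mathbf R_1(Df+H\nabla v)$. By (11), $D_rv=(1-e^{-r}\mathbf P_r)Y$. Since $\mathbf P_r$ is a contraction, $\|D_rv\|\le2\|Y\|$ and $\|\nabla v\|\ge(1-e^{-1})\|Y\|\ge\frac12\|Y\|$. This proves the first claim.

By (7), $\langle f,v\rangle=\|v\|^2+\frac12\|\nabla v\|^2$. With $g=(1+A)^{-1}f$, identity (8) gives

$$\langle f,v\rangle=\langle g,v\rangle+\langle Dg,\bar Dv\rangle\le\langle f,g\rangle^{1/2}\big(\|v\|^2+16\|\nabla v\|^2\big)^{1/2}\le\big(32\langle f,g\rangle\langle f,v\rangle\big)^{1/2}.$$

It remains to bound $\|R_1^*f\|$. By (7), $\|R_1h\|^2\le\langle h,R_1h\rangle$ for each bounded $h$, which means that $2R_1-1$ is a contraction of $L^2(\mu)$. Its adjoint is a contraction too, so $\|R_1^*f\|^2\le\langle f,R_1f\rangle$. ∎

**Theorem 11.** *For each target and each $f$ on $\mathcal X$, we have $\sigma^2_{\rm sp}(f)\le(100+28\kappa)\,\sigma^2_{\rm bd}(f)$.*

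*Proof.* Let $f$ be centered, with Poisson solutions $u$ and $g$. Put $\sigma=\|\nabla u\|$ and $\varphi=\|Dg\|$. Write $Dg=F'+F''$, where $F'$ is the projection of $Dg$ on the eigenspaces of $\mathbf A$ with eigenvalues at most $24\kappa$. Both parts belong to $\mathcal H_0$ and have norm at most $\varphi$. By (9),

$$\tfrac12\sigma^2=\langle F',\bar Du\rangle+\langle F'',\bar Du\rangle.$$

We bound the two terms separately.

*Step 1: The slow part.* By Lemma 8, $\langle F',\bar Du\rangle\le(\frac14+2\kappa)^{1/2}\varphi\sigma$.

*Step 2: A decomposition of $\bar Du$.* Let $v=R_1f$. Lemma 10 gives $\|\nabla v\|^2\le64\langle f,A^{-1}f\rangle=64\varphi^2$. Since $-L(u-v)=v$, Lemma 7 with $s=0$ gives

$$D_ru=E_r+\int_0^r\mathbf P_tH\nabla u\,dt,\qquad E_r=D_rv+\int_0^r\mathbf P_t\big(D_{r-t}v-H\nabla v\big)\,dt.$$

By Lemma 10 again, $\|E_r\|\le(4+4r+\kappa r)\cdot8\varphi$. Integrating over $r$, we obtain

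$$\bar Du=E+JH\nabla u,\qquad \|E\|\le(48+4\kappa)\varphi,\qquad J=\int_0^1(1-t)\,\mathbf P_t\,dt .$$

*Step 3: The fast part.* For each $t\ge0$,

$$e^{-t}-\int_0^{\min(t,1)}s\,e^{-(t-s)}\,ds=\max(1-t,0).$$

Hence $J=\mathbf R_1Q$, where $Q=1-\int_0^1t\,\mathbf P_t\,dt$ has norm at most $\frac32$. Applying Lemma 10 to each clamped target yields

$$\|\mathbf R_1^*F''\|^2\le32\,\langle F'',(1+\mathbf A)^{-1}F''\rangle\le\frac{32\varphi^2}{1+24\kappa}.$$

Therefore

$$\langle F'',JH\nabla u\rangle\le\tfrac32\,\kappa\sigma\,\|\mathbf R_1^*F''\|\le\sqrt{3\kappa}\;\varphi\sigma .$$

*Step 4: Conclusion.* Let $c=(\frac14+2\kappa)^{1/2}+(3\kappa)^{1/2}$, so that $c^2\le\frac12+10\kappa$. The previous steps give

$$\tfrac12\sigma^2\le c\varphi\sigma+(48+4\kappa)\varphi^2\le\tfrac14\sigma^2+(c^2+48+4\kappa)\varphi^2.$$

Thus $\sigma^2\le(97+28\kappa)\cdot2\varphi^2$, and the theorem follows from (9). ∎

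### 4.4 Relaxation time

Assume that the target is not a point mass. Let $t_{\rm rel}$ be the infimum of the times $t$ such that $\|P_th\|\le e^{-1}\|h\|$ for every centered $h\in L^2(\mu)$. Theorem 12 compares it with the relaxation time $1/\gamma$ of the birth–death chain. The upper bound is a continuous-time analogue of the detectability lemma for products of projections [1].

**Theorem 12.** *Let $\gamma_*=\min(\gamma,1)$. For each centered $h\in L^2(\mu)$,*

$$\|P_th\|^2\le\big(1+2\gamma_*/\kappa^2\big)^{-\lfloor t\rfloor}\,\|h\|^2. \tag{14}$$

*Moreover, $0.3/\gamma\le t_{\rm rel}\le2+\kappa^2/\gamma_*$.*

*Proof.* By density, we may assume that $h$ is bounded.

*Step 1: Smoothing.* Let $h_t=P_{1-t}h$. Then $(\partial_t+L)h_t^2=\sum_ib_i(\nabla h_t)_i^2$, so stationarity gives

$$\int_0^1\|\nabla h_t\|^2\,dt=\|h\|^2-\|P_1h\|^2.$$

As in the proof of Lemma 7, $P_1h(\omega+\delta_{i,r})=P^{(i)}_rh_r(\omega)$. Since $(\partial_t+L^{(i)})h_t=(H\nabla h_t)_i$, Dynkin's formula for the clamped sampler gives $D_rP_1h=\int_0^r\mathbf P_tH\nabla h_t\,dt$. By the Cauchy–Schwarz inequality,

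$$\int_0^1\|D_rP_1h\|^2\,dr\le\frac{\kappa^2}2\big(\|h\|^2-\|P_1h\|^2\big). \tag{15}$$

*Step 2: A Poincaré inequality.* Let $v$ be bounded, and let $\hat v$ be its conditional mean given the counts. Then $D\hat v$ is the conditional mean of $\bar Dv$, so $\gamma\operatorname{Var}_\pi\hat v\le\|\bar Dv\|^2$. By the Efron–Stein inequality and (4), the mean conditional variance of $v$ is at most $\int_0^1\|D_rv-\bar Dv\|^2\,dr$. Adding these bounds gives

$$\gamma_*\operatorname{Var}_\mu v\le\int_0^1\|D_rv\|^2\,dr. \tag{16}$$

*Step 3: Conclusion.* Taking $v=P_1h$ in (16) and using (15) proves (14) for $t=1$. The general case follows by iteration. The upper bound on $t_{\rm rel}$ then follows from $1/\log(1+y)\le1/y+1/2$ for $y>0$.

For the lower bound, let $f$ be a unit eigenfunction of $A$ with eigenvalue $\gamma$. By Theorem 5,

$$\frac1\gamma\le\sigma^2_{\rm sp}(f)\le2t_{\rm rel}\sum_{k\ge0}e^{-k},$$

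so $t_{\rm rel}\ge(1-e^{-1})/(2\gamma)\ge0.3/\gamma$. ∎

The empty state has mass $\pi(0)$ under $\mu$. If the sampler starts there, (14) shows that its total variation distance to equilibrium at time $t$ is at most $\pi(0)^{-1/2}(1+2\gamma_*/\kappa^2)^{-\lfloor t\rfloor/2}$.

## 5 Two examples

The first example shows that the spiking sampler can lose by an arbitrarily large factor. The second applies our results to the networks for which neural sampling was designed.

### 5.1 Two coupled neurons

Let $\pi(x)\propto\lambda^{x_1x_2}$ on $\{0,1\}^2$, with $\lambda\ge1$. A silent neuron fires at rate $1$ if the other is silent, and at rate $\lambda$ otherwise. The eigenvalues of $H(0)$ are $\lambda-2$ and $-\lambda$, while $H(e_1)=H(e_2)=(-\lambda)$. Thus $\kappa=\lambda$.

**Proposition 13.** *For $f(x)=x_1+x_2$,*

$$\frac{\sigma^2_{\rm sp}(f)}{\sigma^2_{\rm bd}(f)}=\frac12+\frac{\lambda(\lambda-1)^2}{6(\lambda^2+6\lambda+1)}.$$

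*There is also an observable for which the ratio equals $(\kappa+4)/6$.*

*Proof.* Let $g$ take the values $0$, $p$, and $p+q$ when there are zero, one, and two active spikes. Then $f=Ag$ takes the values $-2p$, $p-\lambda q$, and $2q$. Put

$$U(r)=pr+\lambda(p-q)\,r(1-r).$$

Let $u$ equal $0$ at the empty state, $U(r)$ at a state with one remaining duration $r$, and $2qr+U(r'-r)$ at a state with remaining durations $r\le r'$. Then $u\in\mathcal D$. A firing increases $u$ by $p$ at the empty state, and by $q+(p-q)(1-2r)$ at a state with one spike. The three values of $Lu$ are therefore

$$2p,\qquad -U'(r)+\lambda\big[q+(p-q)(1-2r)\big]=\lambda q-p,\qquad -2q .$$

Hence $-Lu=f$, and $u$ and $g$ are the Poisson solutions up to additive constants. By (9),

$$\sigma^2_{\rm sp}(f)=\frac{2p^2+2\lambda q^2+\frac23\lambda(p-q)^2}{3+\lambda},\qquad \sigma^2_{\rm bd}(f)=\frac{4p^2+4\lambda q^2}{3+\lambda}.$$

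The choice $(p,q)=(1+\lambda,2)$ makes $f$ a non-constant affine function of $x_1+x_2$ and gives the first claim. The choice $(p,q)=(\lambda,-1)$ gives the second. ∎

The dependence on $\kappa$ in Theorem 11 is thus optimal up to a constant, and the coefficient $\frac16$ of $\kappa^+$ in Theorem 9 cannot be lowered. For the mean number of active neurons, the spiking sampler already loses at $\lambda=8$.

It also loses under the criterion of [13]. By Theorem 5, $\det\Sigma_{\rm sp}/\det\Sigma_{\rm bd}$ is at least half the first ratio in Proposition 13. The multivariate effective sample size of the spiking sampler, relative to that of the birth–death chain, therefore tends to zero as $\lambda\to\infty$.

### 5.2 Boltzmann machines

Let $\pi(x)\propto\exp(\frac12x^\top Wx+a^\top x)$ on $\{0,1\}^d$, where $W$ is symmetric with zero diagonal. The *width* of the machine is $w=\max_i(|a_i|+\sum_j|W_{ij}|)$. We compare neural sampling with the Gibbs sampler that updates each coordinate at rate one, whose asymptotic variance and spectral gap are denoted by $\sigma^2_{\rm Gibbs}$ and $\gamma_{\rm Gibbs}$.

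**Corollary 14.** *Let $K=(1+w)e^w$. For each $d$ and each $f$ on $\{0,1\}^d$,*

$$\frac{\sigma^2_{\rm Gibbs}(f)}{2(1+e^w)}\le\sigma^2_{\rm sp}(f)\le(100+28K)\,\sigma^2_{\rm Gibbs}(f),\qquad \frac{0.3}{(1+e^w)\gamma_{\rm Gibbs}}\le t_{\rm rel}\le2+\frac{K^2}{\gamma_{\rm Gibbs}}.$$

*If the matrix $M=(e^{W_{ij}}-1)_{i,j}$ has no eigenvalue above one, then, whatever the biases and the width,*

$$\sigma^2_{\rm sp}(f)\le\tfrac13\big(\sigma^2_{\rm bd}(f)+\operatorname{Var}_\pi f\big)\le\operatorname{Var}_\pi f.$$

*Proof.* For $x_i=0$, we have $b_i(x)=\exp(a_i+(Wx)_i)\le e^w$. Thus $|H_{ii}|\le e^w$, and $|H_{ij}|\le|W_{ij}|e^w$ for $j\ne i$ by the mean value theorem. A spectral radius is at most the largest absolute row sum, so $\kappa\le K$.

On the edge $\{x,x+e_i\}$, the rates of the birth–death chain are those of the Gibbs sampler multiplied by $1+b_i(x)\in[1,1+e^w]$. The Dirichlet forms compare in the same way. Hence

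$$\sigma^2_{\rm bd}\le\sigma^2_{\rm Gibbs}\le(1+e^w)\sigma^2_{\rm bd},\qquad \gamma_{\rm Gibbs}\le\gamma\le(1+e^w)\gamma_{\rm Gibbs}.$$

The test function $x_1$ shows that $\gamma_{\rm Gibbs}\le1$. The first claim now follows from Theorems 5, 11, and 12.

For the second claim, observe that $b_iH_{ij}=b_ib_j(M-\mathrm{Id})_{ij}$ for $i,j\in I(x)$. Thus $\kappa^+\le0$, and (13) gives $\sigma^2_{\rm bd}(f)\le2\operatorname{Var}_\pi f$. Theorem 9 concludes the proof. ∎

Since $\pi(0)\ge(2e^w)^{-d}$, a network started from silence is within total variation distance $\varepsilon$ of equilibrium after a time $O_w\big((d+\log\frac1\varepsilon)/\gamma_{\rm Gibbs}\big)$. At bounded width, neural sampling from this state thus converges in polynomial time whenever the Gibbs sampler mixes in polynomial time. Moreover, the largest ratio $\sigma^2_{\rm sp}/\sigma^2_{\rm bd}$ over all machines of width $w$ and all observables lies between $(e^w+4)/6$ and $100+28(1+w)e^w$.

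## 6 A sampler that always wins

The loss in Section 5.1 occurs because neurons that fire at a high rate keep their relative phase for a long time. Theorem 15 below shows that a moderate amount of randomness in the durations removes any possibility of a loss. The resulting chain is a reversible chain perturbed by a circulation, and such perturbations are known not to increase asymptotic variances [6, 14]. With exactly two phases, the reversible part acts on the counts as the birth–death chain.

**Theorem 15.** *Let $G$ be the law of the sum of two independent exponential variables with rate $2$. For each target and each non-constant $f$ on $\mathcal X$,*

$$\tfrac12\sigma^2_{\rm bd}(f)\le\sigma^2_G(f)<\sigma^2_{\rm bd}(f).$$

*Proof.* The first inequality is Theorem 5. For the second, let $y$ and $z$ count the spikes in their first and second phases. The pair $(y,z)$ is a finite irreducible Markov chain. With $x=y+z$, let

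$$\nu(y,z)=\pi(x)\prod_i\binom{x_i}{y_i}2^{-x_i}.$$

Each transition belongs to exactly one cycle

$$(y,z)\to(y+e_i,z)\to(y,z+e_i)\to(y,z).$$

By (1), the three transitions of this cycle carry the same flow $\nu(y,z)b_i(x)$. Hence $\nu$ is stationary.

Let $f$ be centered, let $g=A^{-1}f$, and let $u$ solve the Poisson equation of this chain for $f$. Define

$$p_i=u(y+e_i,z)-u(y,z),\qquad q_i=u(y,z+e_i)-u(y,z),\qquad m=\tfrac12(p+q).$$

We measure these vectors in $\bigoplus_iL^2(b_i\nu)$. The asymptotic variance is the sum over transitions of the flow times the squared increment of $u$, so

$$\sigma_G^2(f)=\|p\|^2+\|q-p\|^2+\|q\|^2=2\|m\|^2+\tfrac32\|q-p\|^2 .$$

The equality of the three flows also gives $\langle Ag,u\rangle_\nu=\langle Dg,m\rangle$, that is, $\sigma^2_G(f)=2\langle Dg,m\rangle$. Combining the two expressions with (9), we obtain

$$\sigma^2_{\rm bd}(f)-\sigma^2_G(f)=2\|Dg-m\|^2+\tfrac32\|q-p\|^2\ge0 .$$

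If equality holds, then $p=q$, so $u$ depends only on $x$. Comparing the Poisson equation at $(x,0)$ and at $(x-e_i,e_i)$ then gives $u(x)=u(x-e_i)$ whenever $x_i>0$. Thus $u$ is constant and $f=0$, a contradiction. ∎

## 7 Conclusion

We have compared spiking samplers with birth–death chains on arbitrary targets with finite, downward-closed support. The largest possible gain in asymptotic variance is exactly a factor of two, and the largest possible loss is of order $1+\kappa$. The number of units enters neither bound, so neural sampling inherits both the fast and the slow regimes of Gibbs sampling on machines of bounded width. Two-phase durations guarantee a gain on every target.

Several questions remain. We have not optimized the constants in Theorem 11, and the two-neuron network may be the exact worst case. Our total variation bound comes from an $L^2$ estimate and carries a factor $d$, which an entropy version of (15) could reduce to $\log d$ at high temperature. Lastly, we have not treated targets with infinite support, nor the variants in [13] whose firing rates also depend on time or on the ages of the active spikes.

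## References

1. A. Anshu, I. Arad, and T. Vidick. Simple proof of the detectability lemma and spectral gap amplification. *Physical Review B*, 93, 2016.
2. A.-S. Boudou, P. Caputo, P. Dai Pra, and G. Posta. Spectral gap estimates for interacting particle systems via a Bochner-type identity. *Journal of Functional Analysis*, 232, 2006.
3. L. Buesing, J. Bill, B. Nessler, and W. Maass. Neural dynamics as sampling: a model for stochastic computation in recurrent networks of spiking neurons. *PLoS Computational Biology*, 7(11), 2011.
4. D. Y. Burman. Insensitivity in queueing systems. *Advances in Applied Probability*, 13, 1981.
5. D. Chafaï and A. Joulin. Intertwining and commutation relations for birth–death processes. *Bernoulli*, 19, 2013.
6. T.-L. Chen and C.-R. Hwang. Accelerating reversible Markov chains. *Statistics & Probability Letters*, 83, 2013.
7. C. Comte and P. Moyal. Admission control of quasi-reversible queueing systems: optimization and reinforcement learning. arXiv:2505.16353, 2025.
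8. M. H. A. Davis. *Markov Models and Optimization*. Chapman & Hall, 1993.
9. P. Diaconis, S. Holmes, and R. M. Neal. Analysis of a nonreversible Markov chain sampler. *Annals of Applied Probability*, 10, 2000.
10. P. E. Greenwood, I. W. McKeague, and W. Wefelmeyer. Information bounds for Gibbs samplers. *Annals of Statistics*, 26, 1998.
11. S. Habenschuss, Z. Jonke, and W. Maass. Stochastic computations in cortical microcircuit models. *PLoS Computational Biology*, 9(11), 2013.
12. F. P. Kelly. *Reversibility and Stochastic Networks*. Wiley, 1979.
13. C. A. Stewart and M. Sahani. Sampling on discrete spaces with temporal point processes. arXiv:2603.09089, 2026.
14. Y. Sun, F. Gomez, and J. Schmidhuber. Improving the asymptotic performance of Markov chain Monte-Carlo by inserting vortices. *Advances in Neural Information Processing Systems*, 2010.
15. D. Vats, J. M. Flegal, and G. L. Jones. Multivariate output analysis for Markov chain Monte Carlo. *Biometrika*, 106, 2019.
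16. S. Zachary. A note on insensitivity in stochastic networks. *Journal of Applied Probability*, 44, 2007.

## Appendix A. Proof of Lemma 2

The empty state does not contribute to the left-hand side of (5). Fix $x\ne0$ in $\mathcal X$, and label its $n=\sum_ix_i$ spikes. Given the counts, the remaining durations have density $\prod_k\bar G(r_k)$. This is the expectation of the indicator of the box $\prod_k(0,T_k)$, where $T_1,\dots,T_n$ are independent with law $G$.

In such a box, the flow has velocity $(-1,\dots,-1)$, and $\psi u$ is absolutely continuous along it, with derivative $\psi\,\partial u+u\,\partial\psi$. Integrating along each trajectory and using Fubini's theorem, we get

$$\int_{\rm box}(\psi\,\partial u+u\,\partial\psi)=\sum_{k=1}^n\Big(\int_{\{r_k=0\}}\psi u-\int_{\{r_k=T_k\}}\psi u\Big),$$

where each face carries its $(n-1)$-dimensional Lebesgue measure. Since $u$ is continuous along the flow, its value on the face $\{r_k=0\}$ is its value at the state without spike $k$.

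We now average over $T_1,\dots,T_n$. All terms are integrable because $G$ has a finite second moment. The $x_i$ spikes of unit $i$ contribute equally. Multiplying by $\pi(x)$, using $x_i\pi(x)=b_i(x-e_i)\pi(x-e_i)$, and summing over $x$ gives (5). ∎

## Appendix B. Proof of Proposition 4

*Stationarity.* Let $Bu=\sum_ib_i(\nabla u)_i$, which is a bounded operator for the supremum norm. Let $u\in\mathcal D$ and $u_t=u\circ\Theta_t$, so that $u_t\in\mathcal D$. Dynkin's formula gives

$$P_tu=u_t+\int_0^tP_sBu_{t-s}\,ds.$$

By (6) with $g=1$, we have $\mu(\partial u_s)=-\mu(Bu_s)$. Integrating over $s$ gives $\mu(u)=\mu(u_t)+\int_0^t\mu(Bu_{t-s})\,ds$. Therefore

$$(\mu P_t-\mu)(u)=\int_0^t(\mu P_s-\mu)(Bu_{t-s})\,ds.$$

The algebra $\mathcal D$ contains the constants and the functions $\sum_{(i,r)\in\omega}\phi_i(r)$, for smooth $\phi_i$ with compact support in $(0,\infty)$. By the monotone class theorem, the identity extends to every bounded $u$. Grönwall's lemma in total variation then yields $\mu P_t=\mu$.

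*Integrability.* Let $\beta=\max_x\sum_ib_i(x)$. We construct the sampler by thinning a Poisson process of candidate spikes with rate $\beta$, each carrying its own duration. We run two copies $X$ and $X'$ with the same candidates and the same thinning variables, from independent stationary states. They agree once both are empty.

Let $\tau_{-1}=0$, and let $\tau_0$ be the largest initial remaining duration in either copy. It has finite mean. For $k\ge0$, let $\tau_{k+1}$ be the first time, not earlier than $\tau_k$, by which all candidates born in $(\tau_{k-1},\tau_k]$ have expired. If $\tau_{k+1}=\tau_k$, then both copies are empty at time $\tau_k$.

The time $\tau_k$ is determined by the initial states and the candidates born up to $\tau_{k-1}$. Given these, the remaining durations at time $\tau_k$ of the candidates born in $(\tau_{k-1},\tau_k]$ form a Poisson process with intensity at most $\beta\bar G(r)\,dr$. Conditionally, the increment $\tau_{k+1}-\tau_k$ is thus zero with probability at least $e^{-\beta}$, and its mean is at most $\beta\int_0^\infty r\bar G(r)\,dr<\infty$. Hence the coupling time $\tau$ has finite mean.

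Since $X'$ is independent of $X_0$ and $f$ is centered,

$$|\langle f,P_tf\rangle|=\big|\mathbb E\big[f(X_0)\,(f(X_t)-f(X'_t))\big]\big|\le2\|f\|_\infty^2\,\mathbb P(\tau>t),$$

and the right-hand side is integrable. ∎
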